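\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\qv}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\size}{size}

\title{Covariance-Constrained Continuous Martingales:\\ A Dimension-Free Gaussian Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a continuous martingale in $\R^d$, started at zero, whose terminal quadratic covariation is at least a deterministic matrix $\Sigma$ dominates $cG$ in convex order. Here $G\sim N(0,\Sigma)$, and $c>0$ is a universal constant. Nothing is assumed about the order in which the covariation accumulates. The result follows from a majorizing measure lower bound for finite families of continuous martingales, which uses only the terminal quadratic variations of their differences. When $d\le2$ or $\Sigma$ has rank one, a second argument gives the sharp constant $c=1$. Whether $c=1$ holds in general is left open. As an application, we bound from below the model-free prices of convex multi-asset options under an outlook on realized covariance.
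\end{abstract}

\section{Introduction}

In this paper we ask what the terminal quadratic covariation $\qv{X}_T$ of a continuous martingale $X$ in $\R^d$ says about the law of $X_T$. For $d=1$, Bayraktar and Miller \cite{BM} posed this as a problem of model-free pricing with an outlook on volatility. A time change turns it into optimal stopping of Brownian motion with a prescribed law for the stopping time, and that problem has since been developed in \cite{BEES,Kallblad,DH,DZ}. With several assets the outlook concerns a matrix, and the classical time change no longer applies.

The difficulty appears already for the simplest outlook, a ceiling or a floor. Let $X_0=0$, let $f$ be convex, and let $G\sim N(0,\Sigma)$. If $\qv{X}_T\preceq\Sigma$, one can continue $X$ until its covariation equals $\Sigma$, and so $\E f(X_T)\le\E f(G)$. If $\qv{X}_T\succeq\Sigma$ and $d=1$, one stops $X$ when its variation equals $\Sigma$, and so $\E f(X_T)\ge\E f(G)$. Bounds of this kind underlie conservative delta hedging \cite{Mykland}. For $d\ge2$ the second argument fails, because an increasing path of matrices can end above $\Sigma$ without passing through $\Sigma$. The martingale may overshoot in one direction, observe its position, and then supply the missing covariance in whichever way is cheapest for $f$. It has a real choice, since two incomparable matrices have no least upper bound \cite{Kadison}.

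We show that this freedom is worth at most a universal factor:
\begin{equation}\label{eq:intro}
\qv{X}_T\succeq\Sigma\ \text{ a.s.}\quad\Longrightarrow\quad \E f(X_T)\ge\E f(cG)\ \text{ for every convex }f,
\end{equation}
with $c>0$ independent of $d$, $\Sigma$, $X$ and $f$. For $d\le2$, and for $\Sigma$ of rank one in any dimension, we show that it is worth nothing, so that $c=1$. Behind \eqref{eq:intro} is an extension of the lower bound in Talagrand's majorizing measure theorem \cite{Tal87,TalBook} from Gaussian processes to finite families of continuous martingales. We do not compute $c$, and we do not know whether $c=1$ holds for all $\Sigma$ when $d\ge3$.

The closest comparison theorems known to us need more. Those of \cite{Hajek,EJS} rest on a bound for the instantaneous volatility, under which It\^o's formula gives the comparison directly. Convex-order minorants have also been studied through the F\"ollmer and Bass martingales \cite{Minorants}. The inequalities of Yaroslavtsev \cite{Yar} use only the terminal covariation, but their constants depend on the UMD constant of the norm, which is unbounded over finite-dimensional spaces. Eldan, Lehec and Shenfeld \cite{ELS} extract a Gaussian vector from a martingale by projecting its increments, but this vector need not be a conditional expectation of $X_T$. Finally, van Handel \cite{vH} showed that a subgaussian vector is dominated in convex order by a universal multiple of a Gaussian one. Our result is a counterpart in the opposite direction for martingales.

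As in \cite{BM}, we work with a martingale of conditional probabilities in a simplex. Here the probabilities refer to the affine piece of the payoff which will be selected, rather than to the date of stopping. For \eqref{eq:intro} we let them evolve by a stochastic localization \cite{Eldan} with a different rate at each node of a tree. The key point is that its diffusion matrix is a \emph{concave} function of the state, which makes the order in which covariance arrives irrelevant. We combine this with an entropy identity of the type known for Gaussian channels with feedback \cite{KZZ}. The weighted conditional entropy involved appears in online algorithms \cite{CL}, and the passage from maxima to convex order follows the tensorization idea of \cite{Liu,vH}. For the sharp constant we use a different process, made of digital option prices which coalesce when they meet.

The paper is organized as follows. Section~\ref{sec:main} contains the majorizing measure bound (Theorem~\ref{thm:mm}), the convex order theorem (Theorem~\ref{thm:main}) and the sharp constant (Theorem~\ref{thm:sharp}). Section~\ref{sec:app} applies them to pricing with a covariance outlook, and finds the exact asymptotic lower price of an at-the-money best-of option on many assets. The longer proofs are in Appendices~\ref{app:A}--\ref{app:C}.

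\section{Main Results}\label{sec:main}

\subsection{Problem formulation}

We fix $T>0$ and a filtered probability space $(\Omega,\F,(\F_t)_{t\le T},\P)$ satisfying the usual conditions. The filtration is otherwise arbitrary. Throughout, $X$ is a continuous vector-valued martingale on $[0,T]$, not merely a local martingale, and $X_0=0$ unless we say otherwise. We write $\qv{X}$ for its matrix of covariations, and $A\preceq B$ when $B-A$ is positive semidefinite.

Given $\Sigma\succeq0$ and a convex function $f:\R^d\to\R$, we study
\begin{equation}\label{eq:problem}
\begin{array}{rl}
\inf & \E\left[f(X_T)\right]\\
\text{s.t.} & \qv{X}_T\succeq\Sigma\ \text{ almost surely},
\end{array}
\end{equation}
where the infimum is over all such spaces and martingales. Taking $X$ Gaussian shows that the value is at most $\E f(G)$, where $G\sim N(0,\Sigma)$. We first record a standard fact.

\begin{lem}\label{lem:complete}
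Let $\sigma\le T$ be a stopping time with $\qv{X}_\sigma\preceq\Sigma$, and let $Z$ be an independent standard Gaussian vector. Then $X_\sigma+(\Sigma-\qv{X}_\sigma)^{1/2}Z\sim N(0,\Sigma)$.
\end{lem}

\begin{proof}
For $\xi\in\R^d$, the local martingale $M=\exp(i\xi\cdot X+\frac12\xi^\top\qv{X}\xi)$ is bounded on $[0,\sigma]$. The characteristic function in question is $e^{-\xi^\top\Sigma\xi/2}\,\E M_\sigma=e^{-\xi^\top\Sigma\xi/2}$.
\end{proof}

\begin{cor}\label{cor:ceiling}
If $\qv{X}_T\preceq\Sigma$, then $\E f(X_T)\le\E f(G)$ for every convex $f$.
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:complete} with $\sigma=T$, and then Jensen's inequality in $Z$.
\end{proof}

To see why \eqref{eq:problem} is different, let $d=2$. Run a Brownian motion for unit time in the direction $(\sqrt2,0)$, with increment $Z_1$. Choose a sign $\varepsilon$ as any function of $Z_1$, and run for another unit of time in the direction $(\varepsilon,\sqrt2)$. Then
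\[
X_T=\begin{pmatrix}\sqrt2Z_1+\varepsilon Z_2\\ \sqrt2Z_2\end{pmatrix},\qquad
\qv{X}_T=\begin{pmatrix}3&\sqrt2\,\varepsilon\\ \sqrt2\,\varepsilon&2\end{pmatrix}\succeq\mathrm{Id}.
\]
The covariation leaves the set $\{C\preceq\mathrm{Id}\}$ before the second coordinate has moved at all. Conditioning on $\qv{X}_T$ does not help either, since it destroys the martingale property.

\subsection{Construction of martingales in the simplex}

A convex function is a supremum of affine functions. We therefore consider a martingale $X=(X^i)_{i\in I}$ indexed by a finite set, and bound $\E\max_iX^i_T$ from below. For any martingale $p$ with values in the probability simplex over $I$,
\begin{equation}\label{eq:basic}
\E\Big[\max_{i\in I}X^i_T\Big]\ge\E\left[p_T\cdot X_T\right].
\end{equation}
Our task is to choose $p$ well. The choice is guided by a tree.

\begin{defn}
A \emph{separated tree} $\mathcal T$ in a metric space $(I,\varrho)$ is a finite rooted tree whose nodes are non-empty subsets of $I$, with the following properties. The leaves are singletons. Each internal node $A$ is the disjoint union of its $n_A\ge2$ children. It carries a number $a_A>0$ such that points in different children of $A$ are at distance at least $a_A$. Finally, $a_B\le a_A/4$ for each internal child $B$ of $A$. We set
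\[
\size(\mathcal T):=\min_{i}\ \sum_{A\ni i}a_A\sqrt{\log n_A},
\]
where $i$ runs over the points of the root.
\end{defn}

Sums over $A$ always run over internal nodes, and $\ch(A)$ denotes the set of children of $A$. Fix a separated tree with at least two leaves. Discarding indices, we assume that its root is $I$. Choose rates $\Gamma_A>0$ which are nondecreasing along each branch, and put $\gamma_A:=\Gamma_A-\Gamma_{A^-}$. Here $A^-$ is the parent of $A$, and $\Gamma_{A^-}:=0$ at the root.

For $p\in(0,\infty)^I$ and a node $B$, let $p^B:=\sum_{i\in B}p^i$. Define symmetric matrices $L_A(p)$ and $L(p)$ by
\begin{equation}\label{eq:L}
v^\top L_A(p)v:=\min_{m\in\R}\sum_{i\in A}p^i(v_i-m)^2=\frac1{2p^A}\sum_{i,j\in A}p^ip^j(v_i-v_j)^2,
\qquad L:=\sum_A\gamma_AL_A.
\end{equation}
The first expression shows that $v^\top L(p)v$ is concave in $p$. Let $p_0$ be the probability vector which divides the mass of each node equally among its children.

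\begin{lem}\label{lem:sde}
The equation $dp_t=L(p_t)\,dX_t$, started from $p_0$, has a solution which is a continuous martingale in the simplex, with all coordinates strictly positive.
\end{lem}

\begin{proof}
The entries of $L_A(p)$ are $p^i1_{\{i=j\}}-p^ip^j/p^A$ for $i,j\in A$, and zero otherwise. They have bounded derivatives on $(0,\infty)^I$. Hence $L$ has a Lipschitz extension to $\R^I$, for which the equation has a unique solution.

Until some coordinate vanishes, the columns of $L$ sum to zero, so $\sum_ip^i=1$. Moreover, the $i$th row of $L$ is $p^i$ times a bounded vector. Thus $p^i$ is a positive multiple of a stochastic exponential with bounded integrand, and it cannot reach zero. Being bounded, $p$ is a martingale.
\end{proof}

Let $r^A_t:=(p^B_t/p^A_t)_{B\in\ch(A)}$. For a probability vector $r$ on $n$ points, write $H(r):=\sum_kr_k\log(nr_k)\ge0$ for its entropy relative to the uniform law. The next lemma evaluates the right-hand side of \eqref{eq:basic} in two ways.

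\begin{lem}[Entropy and Concavity]\label{lem:two}
Suppose that $X$ and $\qv{X}$ are bounded. Then
\begin{align}
\E\left[p_T\cdot X_T\right]&=\E\sum_A\frac{2}{\Gamma_A}\,p^A_T\,H(r^A_T),\label{eq:entropy}\\
\E\left[p_T\cdot X_T\right]&\ge\E\sum_A\frac{\gamma_A}{2p^A_T}\sum_{i,j\in A}p^i_T\,p^j_T\,\qv{X^i-X^j}_T.\label{eq:concavity}
\end{align}
\end{lem}

\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

If $r^A_T$ is concentrated on one child, then $A$ contributes to \eqref{eq:entropy}. If it is not, then $A$ contributes to \eqref{eq:concavity}. We now choose the rates to balance the two cases. Let
\begin{equation}\label{eq:event}
E_\varrho:=\left\{\qv{X^i-X^j}_T\ge\varrho(i,j)^2\ \text{ for all }i,j\in I\right\}.
\end{equation}

\begin{prop}\label{prop:tree}
For every separated tree $\mathcal T$ in a finite metric space $(I,\varrho)$,
\[
\E\Big[\max_{i\in I}X^i_T\Big]\ge\frac1{100}\,\P[E_\varrho]\,\size(\mathcal T).
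\]
\end{prop}

\begin{proof}
\textit{Step 1:} The left-hand side is non-negative, so we may assume that the tree has at least two leaves. Let
\begin{equation}\label{eq:loc}
\sigma_m:=T\wedge\inf\{t:|X_t|+\tr\qv{X}_t\ge m\}.
\end{equation}
Since $\max_iX^i$ is a submartingale, $\E\max_iX^i_{\sigma_m}\le\E\max_iX^i_T$. The event \eqref{eq:event} for the stopped martingale contains $E_\varrho\cap\{\sigma_m=T\}$, and $\P[\sigma_m=T]\to1$. So we may assume that $X$ and $\qv{X}$ are bounded.

\medskip\textit{Step 2:} Let $r$ be a probability vector on $n\ge2$ points, with Euclidean norm $|r|$. We claim that
\begin{equation}\label{eq:fano}
1-|r|^2\ge\tfrac1{10}\qquad\text{or}\qquad H(r)\ge\tfrac14\log n.
\end{equation}
If the first inequality fails, then $\max_kr_k\ge|r|^2>0.9$. The binary entropy of $0.1$ is less than $0.33$, so the Shannon entropy of $r$ is at most $0.33+0.1\log n\le\frac34\log n$. This is the second inequality.

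\medskip\textit{Step 3:} Put $w_A:=a_A\sqrt{\log n_A}$ and $g_A:=w_A/a_A^2$. Define the rates from the root downwards by
\[
\Gamma_A:=\max\{g_A,\,2\Gamma_{A^-}\}.
\]
Then $\gamma_A\ge\Gamma_A/2$. Call $A$ \emph{good} if $\Gamma_A=g_A$. The root is good. If $A$ is not good and its nearest good ancestor $A'$ is $k$ generations above it, then
\[
w_A=g_Aa_A^2\le\Gamma_Aa_A^2\le2^kg_{A'}\cdot16^{-k}a_{A'}^2=8^{-k}w_{A'}.
\]
Summing along a branch gives, for every leaf $\{i\}$,
\begin{equation}\label{eq:good}
\sum_{A\ni i,\ A\text{ good}}w_A\ge\frac78\sum_{A\ni i}w_A\ge\frac78\size(\mathcal T).
\end{equation}

\medskip\textit{Step 4:} On $E_\varrho$, we keep in \eqref{eq:concavity} only the pairs lying in different children of $A$. Adding \eqref{eq:entropy}, we get
\[
2\,\E\left[p_T\cdot X_T\right]\ge\E\left[1_{E_\varrho}\sum_Ap^A_T\left(\frac{2H(r^A_T)}{\Gamma_A}+\frac{\gamma_Aa_A^2}{2}\big(1-|r^A_T|^2\big)\right)\right].
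\]
For good $A$, \eqref{eq:fano} shows that the expression in parentheses is at least
\[
\min\left\{\frac{\log n_A}{2g_A},\ \frac{g_Aa_A^2}{40}\right\}=\frac{w_A}{40}.
\]
By \eqref{eq:good},
\[
\sum_{A\text{ good}}p^A_Tw_A=\sum_ip^i_T\sum_{A\ni i,\ A\text{ good}}w_A\ge\frac78\size(\mathcal T).
\]
Since $7/640>1/100$, the result follows from \eqref{eq:basic}.
\end{proof}

\subsection{The Gaussian lower bound}

Recall Talagrand's functional
\[
\gamma_2(I,\varrho):=\inf\ \max_{i\in I}\ \sum_{n\ge0}2^{n/2}\operatorname{diam}A_n(i).
\]
The infimum is over refining sequences of partitions $(\mathcal A_n)$ of $I$ with $|\mathcal A_0|=1$ and $|\mathcal A_n|\le2^{2^n}$, and $A_n(i)$ is the cell of $\mathcal A_n$ containing $i$. We use two published results. They hold for every finite metric space, with a universal constant $K\ge1$.
\begin{enumerate}
\item[(T1)] $\gamma_2(I,\varrho)\le K\sup_{\mathcal T}\size(\mathcal T)$, where the supremum is over separated trees \cite[Section~3.1]{TalBook}. (To match our definition, delete nodes with one child, which contribute nothing, and identify each node with the set of leaves below it.)
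\item[(T2)] If $(Y_i)_{i\in I}$ is centered and $\P[|Y_i-Y_j|\ge u]\le2\exp(-u^2/(2\varrho(i,j)^2))$ for all $i\ne j$ and $u>0$, then $\E\max_iY_i\le K\gamma_2(I,\varrho)$ \cite[Chapter~2]{TalBook}.
\end{enumerate}
From now on,
\[
c:=\frac1{100K^2}.
\]

\begin{thm}\label{thm:mm}
Let $I$ be finite and let $(X^i)_{i\in I}$ be a continuous martingale with $X_0=0$. For every metric $\varrho$ on $I$,
\[
\E\Big[\max_{i\in I}X^i_T\Big]\ge\frac{1}{100K}\,\P[E_\varrho]\,\gamma_2(I,\varrho).
\]
In particular, if $(G_i)_{i\in I}$ is a centered Gaussian vector and $\varrho(i,j)^2=\E(G_i-G_j)^2$, then
\begin{equation}\label{eq:SF}
\E\Big[\max_{i\in I}X^i_T\Big]\ge c\,\P[E_\varrho]\ \E\Big[\max_{i\in I}G_i\Big].
\end{equation}
\end{thm}

\begin{proof}
The first claim follows from Proposition~\ref{prop:tree} and (T1). For the second, keep one index from each class of almost surely equal $G_i$, so that $\varrho$ is a metric, and apply (T2).
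\end{proof}

\begin{remark}
Suppose that $\varrho(i,j)^2\le\qv{X^i-X^j}_T\le\kappa^2\varrho(i,j)^2$ almost surely, for all $i,j$. The exponential martingale inequality and (T2) then give $\E\max_iX^i_T\le K\kappa\,\gamma_2(I,\varrho)$. So both halves of the majorizing measure theorem hold for such martingales.
\end{remark}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $X$ be a continuous martingale with $X_0=0$.
\begin{enumerate}
\item[(a)] Let $X$ and a centered Gaussian vector $G$ be indexed by a finite set $I$. Suppose that $\qv{X^i-X^j}_T\ge\E(G_i-G_j)^2$ almost surely, for all $i,j$. Then, for every $b\in\R^I$,
\[
\E\Big[\max_{i\in I}\,(X^i_T+b_i)\Big]\ge\E\Big[\max_{i\in I}\,(cG_i+b_i)\Big].
\]
\item[(b)] Let $X$ take values in $\R^d$, with $\qv{X}_T\succeq\Sigma$ almost surely, and let $G\sim N(0,\Sigma)$. Then $\E f(X_T)\ge\E f(cG)$ for every convex $f:\R^d\to\R$.
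\end{enumerate}
\end{thm}

\begin{proof}
\textit{Step 1:} Let $\iota$ be the first index, in a fixed order, which maximizes $cG_i+b_i$. Put $\beta:=\E b_\iota$ and $R:=\max_i|G_i|$. Fix $\epsilon>0$ and let
\[
I_N:=\Big\{\mathbf i\in I^N:\ \sum_{k=1}^Nb_{i_k}\ge N(\beta-\epsilon)\Big\}.
\]
This set is non-empty, because $\max_ib_i\ge\beta$. Take independent copies $X^{(k)}$ of $X$ on the product filtered space, and independent copies $(G^{(k)},\iota_k)$ of $(G,\iota)$. For $\mathbf i\in I_N$, define
\[
\mathbf X^{\mathbf i}:=\sum_{k=1}^NX^{(k),i_k},\qquad\mathbf G_{\mathbf i}:=\sum_{k=1}^NG^{(k)}_{i_k}.
\]
Different copies have zero covariation, so $\qv{\mathbf X^{\mathbf i}-\mathbf X^{\mathbf j}}_T\ge\E(\mathbf G_{\mathbf i}-\mathbf G_{\mathbf j})^2$ almost surely. By \eqref{eq:SF},
\begin{equation}\label{eq:tensor}
N\,\E\max_{i\in I}(X^i_T+b_i)\ge\E\max_{\mathbf i\in I_N}\mathbf X^{\mathbf i}_T+N(\beta-\epsilon)\ge c\,\E\max_{\mathbf i\in I_N}\mathbf G_{\mathbf i}+N(\beta-\epsilon).
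\end{equation}

\medskip\textit{Step 2:} By the law of large numbers, the probability $\eta_N$ that $(\iota_1,\ldots,\iota_N)\notin I_N$ tends to zero. We test the last maximum with this string when it lies in $I_N$, and with a fixed element of $I_N$ otherwise. The Cauchy--Schwarz inequality gives
\[
\E\max_{\mathbf i\in I_N}\mathbf G_{\mathbf i}\ge N\,\E G_\iota-2N\sqrt{\eta_N\,\E R^2}.
\]
Divide \eqref{eq:tensor} by $N$, and let $N\to\infty$ and then $\epsilon\to0$. We obtain $\E\max_i(X^i_T+b_i)\ge\E[cG_\iota+b_\iota]$, which is (a).

\medskip\textit{Step 3:} Write $f(x)=\sup_{i\ge1}(\theta_i\cdot x+b_i)$. Since
\[
\qv{\theta_i\cdot X-\theta_j\cdot X}_T\ge(\theta_i-\theta_j)^\top\Sigma\,(\theta_i-\theta_j),
\]
part (a) applies to $(\theta_i\cdot X)_{i\le n}$ and $(\theta_i\cdot G)_{i\le n}$. Monotone convergence as $n\to\infty$ gives (b).
\end{proof}

\begin{remark}
Neither standing assumption on $X$ can be dropped. A Brownian motion run until its first zero after time $1$, and time-changed to $[0,T]$, is a continuous local martingale with $\qv{X}_T\ge1$ and $X_T=0$. A martingale whose coordinates jump one after another by independent signs has quadratic covariation $\mathrm{Id}$, but $\max_iX^i_T\le1$ in every dimension.
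\end{remark}

\subsection{The sharp constant in the plane}

The tree argument loses a constant factor. When the Gaussian vector has rank one, the affine pieces of the payoff are linearly ordered, and we can choose $p$ in \eqref{eq:basic} without loss. We allow random initial data, so that the result can be applied after a stopping time.

\begin{lem}[Coalescence]\label{lem:coal}
Let $(X^i)_{i\le n}$ be a continuous martingale, with $X_0$ possibly random. Let $z_1,\ldots,z_n$ be bounded $\F_0$-measurable random variables such that $\qv{X^i-X^j}_T\ge(z_i-z_j)^2$ almost surely, for all $i,j$. If $Z\sim N(0,1)$ is independent of $\F_0$, then
\[
\E\Big[\max_iX^i_T\Big]\ge\E\Big[\max_i\,(X^i_0+z_iZ)\Big].
\]
\end{lem}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\begin{thm}\label{thm:sharp}
Suppose that $d\le2$, or that $\Sigma$ has rank at most one. Let $X$ be a continuous martingale in $\R^d$ with $X_0=0$ and $\qv{X}_T\succeq\Sigma$ almost surely, and let $G\sim N(0,\Sigma)$. Then
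\[
\E f(X_T)\ge\E f(G)
\]
for every convex $f:\R^d\to\R$. Hence the value of \eqref{eq:problem} is $\E f(G)$.
\end{thm}

\begin{proof}
By monotone convergence, we may take $f(x)=\max_{i\le n}(\theta_i\cdot x+b_i)$. If $\Sigma$ has rank at most one, put $\sigma:=0$. Otherwise $d=2$ and $\Sigma$ is positive definite, and we let $\sigma$ be the first time at which $\Sigma-\qv{X}_t$ is singular. Then $\sigma\le T$, because $\Sigma-\qv{X}_T\preceq0$.

In both cases $\Sigma-\qv{X}_\sigma=ww^\top$ for a bounded $\F_\sigma$-measurable vector $w$, and $\qv{X}_T-\qv{X}_\sigma\succeq ww^\top$. Apply Lemma~\ref{lem:coal} to the martingales $b_i+\theta_i\cdot X_{(\sigma+t)\wedge T}$ in the filtration $(\F_{(\sigma+t)\wedge T})$, with $z_i=\theta_i\cdot w$. This gives $\E f(X_T)\ge\E f(X_\sigma+wZ)$. By Lemma~\ref{lem:complete}, $X_\sigma+wZ\sim N(0,\Sigma)$.
\end{proof}

\section{Application to Subhedging with a Covariance Outlook}\label{sec:app}

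\subsection{Model-free subhedging}

Consider $d$ assets with prices $x_0+X$ and a claim paying $f(x_0+X_T)$. A \emph{covariance outlook} is a probability measure $\mu$ on positive semidefinite matrices with $\int(\tr C)^{1/2}\mu(dC)<\infty$. For $d=1$ and finitely many atoms, this is the volatility outlook of \cite{BM}. The model-free price bounds are
\[
\underline U(\mu):=\inf_{\qv{X}_T\sim\mu}\E f(x_0+X_T),\qquad
\overline U(\mu):=\sup_{\qv{X}_T\sim\mu}\E f(x_0+X_T),
\]
taken over continuous martingales on arbitrary filtered spaces. The class is non-empty: draw $C\sim\mu$ at time zero and run a Brownian motion with covariance $C/T$. We work with these bounds directly and do not prove a hedging duality.

\subsection{Comparison with Bachelier prices}

Let $B(\Sigma):=\E f(x_0+G)$, where $G\sim N(0,\Sigma)$, be the Bachelier price.

\begin{prop}\label{prop:price}
Let $f$ be convex.
\begin{enumerate}
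\item[(a)] If $\mu\{C\succeq\Sigma\}=1$, then $\underline U(\mu)\ge B(c^2\Sigma)$. If $\mu\{C\preceq\Sigma\}=1$, then $\overline U(\mu)\le B(\Sigma)$.
\item[(b)] Suppose that $f$ is a finite sum of convex functions, each depending on at most two linear combinations of the prices. If $\mu\{C\succeq\Sigma\}=1$, then $\underline U(\mu)\ge B(\Sigma)$, with equality for $\mu=\delta_\Sigma$.
\item[(c)] Suppose that $x\mapsto f(x_0+x)$ is positively homogeneous. Then, for every outlook,
\[
\underline U(\mu)\ge c\,\sup_{\Sigma\succeq0}\ \mu\{C\succeq\Sigma\}\,B(\Sigma).
\]
\end{enumerate}
\end{prop}

\begin{proof}
Part (a) restates Theorem~\ref{thm:main} and Corollary~\ref{cor:ceiling}. For (b), note that $\qv{MX}_T\succeq M\Sigma M^\top$ for each $2\times d$ matrix $M$, and apply Theorem~\ref{thm:sharp} to each summand. For (c), write $f(x_0+x)=\sup_{i\ge1}\theta_i\cdot x$ and apply \eqref{eq:SF} to $(\theta_i\cdot X)_{i\le n}$. The event $E_\varrho$ contains $\{\qv{X}_T\succeq\Sigma\}$, and we let $n\to\infty$.
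\end{proof}

Part (b) covers every convex claim on two assets. It also covers the best of three assets, since $\max(x_1,x_2,x_3)=x_3+\max(x_1-x_3,x_2-x_3,0)$.

Part (c) contains a weak-type inequality with the same constant for every norm on every $\R^d$:
\[
\sup_{a>0}\ \sqrt a\ \P\big[\qv{X}_T\succeq a\Sigma\big]\ \E\|G\|\le c^{-1}\,\E\|X_T\|,\qquad G\sim N(0,\Sigma).
\]
The supremum cannot be replaced by the corresponding first moment, even for $d=1$. Indeed, let $\tau_m$ be the minimum of $m$ and the hitting time of $1$ by a Brownian motion $W$. Then $\E|W_{\tau_m}|\le2$, while $\E\sqrt{\tau_m}\to\infty$.

\subsection{Example: the best of many assets}

Suppose that all assets start from the same price and that the outlook concerns only the realized variances of the spreads. For the best-of option, the simplest tree gives the sharp constant in the limit of many assets.

\begin{prop}\label{prop:best}
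Let $d\ge2$ and $s>0$. Let $X$ be a continuous martingale in $\R^d$ with $X_0=0$ and $\qv{X^i-X^j}_T\ge2s^2$ almost surely, for all $i\ne j$. Then, for every $\epsilon\in(0,1)$,
\[
\E\Big[\max_{i\le d}X^i_T\Big]\ge(1-\epsilon)\big(1-2d^{-\epsilon^3/2}\big)\,s\sqrt{2\log d}.
\]
\end{prop}

\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

Independent Brownian motions with terminal variance $s^2$ satisfy the constraint and give at most $s\sqrt{2\log d}$. The lowest price consistent with this outlook is therefore $(1+o(1))\,s\sqrt{2\log d}$ as $d\to\infty$. To leading order, no dependence of volatilities and correlations on the path makes this option cheaper than it is for independent assets.

\appendix

\section{Proof of Lemma~\ref{lem:two}}\label{app:A}

We write $L$ in two ways. The form \eqref{eq:L} is a sum of variances within nodes, and shows concavity. Summation by parts turns it into a sum of variances between children, which is what It\^o's formula produces for the entropy.

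\begin{proof}
Put $C:=\qv{X}$. Since $p$ and $X$ are bounded martingales and $X_0=0$,
\begin{equation}\label{eq:gain}
\E\left[p_T\cdot X_T\right]=\E\int_0^T\tr\big(L(p_t)\,dC_t\big).
\end{equation}

\medskip\textit{Step 1:} For a node $B$, let $e_B=e_B(p)\in\R^I$ be the vector with entries $1_{\{i\in B\}}p^i/p^B$. For an internal node $A$, set
\[
D_A(p):=\sum_{B\in\ch(A)}p^B(e_B-e_A)(e_B-e_A)^\top.
\]
The law of total variance gives $L_A=D_A+\sum_{B\in\ch(A)}L_B$, where $L_B:=0$ for a leaf. Hence $L_A=\sum_{A'\subseteq A}D_{A'}$. Since $\sum_{A\supseteq A'}\gamma_A=\Gamma_{A'}$, we obtain
\begin{equation}\label{eq:parts}
L=\sum_A\Gamma_AD_A.
\end{equation}

\medskip\textit{Step 2:} We have $(L_Av)_i=1_{\{i\in A\}}p^i(v_i-e_A\cdot v)$. The sum of this over $i$ in a node $B$ is $p^B(e_B-e_A)\cdot v$ if $A\supsetneq B$, and zero otherwise. Therefore
\[
dp^B=p^B\,h_B\cdot dX,\qquad h_B:=\sum_{A\supsetneq B}\gamma_A(e_B-e_A).
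\]
If $B$ is a child of $A$, then $h_B-h_A=\Gamma_A(e_B-e_A)$. Also $\sum_{B\in\ch(A)}p^B(e_B-e_A)=0$. It follows that
\begin{equation}\label{eq:between}
\sum_{B\in\ch(A)}p^Bh_Bh_B^\top-p^Ah_Ah_A^\top=\Gamma_A^2D_A.
\end{equation}
Now apply It\^o's formula to
\[
p^AH(r^A)=\sum_{B\in\ch(A)}p^B\log p^B-p^A\log p^A+p^A\log n_A,
\]
which vanishes at time zero. The stochastic integrals have bounded integrands, so they have mean zero. By \eqref{eq:between},
\[
\E\left[p^A_TH(r^A_T)\right]=\frac{\Gamma_A^2}2\,\E\int_0^T\tr\big(D_A(p_t)\,dC_t\big).
\]
Multiply by $2/\Gamma_A$ and sum over $A$. With \eqref{eq:gain} and \eqref{eq:parts}, this proves \eqref{eq:entropy}.

\medskip\textit{Step 3:} By concavity and conditional Jensen's inequality,
\[
\E[L(p_T)\mid\F_t]\preceq L(p_t).
\]
Let $0=t_0<\cdots<t_n=T$. Each increment $C_{t_k}-C_{t_{k-1}}$ is positive semidefinite and $\F_{t_k}$-measurable. Hence
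\[
\E\tr\big(L(p_T)\,C_T\big)\le\E\sum_{k=1}^n\tr\big(L(p_{t_k})\,(C_{t_k}-C_{t_{k-1}})\big).
\]
As the mesh tends to zero, the right-hand side tends to \eqref{eq:gain} by continuity and bounded convergence. By the second expression in \eqref{eq:L}, the left-hand side is the right-hand side of \eqref{eq:concavity}.
\end{proof}

\section{Proof of Lemma~\ref{lem:coal}}\label{app:B}

We attach a digital option to each pair of neighboring indices, and let it run on the clock of that pair. While their prices remain ordered, the differences of the prices form a point of the simplex. When two prices meet, we discard the index between them and merge the two options. The reverse triangle inequality in Step~3 shows that merging never lowers the value. The function $J$ below is the Gaussian isoperimetric profile, whose use with martingales is familiar from \cite{BaMa}.

\begin{proof}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $J:=\varphi\circ\Phi^{-1}$, with $J(0)=J(1)=0$.

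\medskip\textit{Step 1:} Let $p^i_0$ be the conditional probability, given $\F_0$, that $i$ is the smallest index maximizing $X^i_0+z_iZ$. The indices with $p_0^i>0$ have distinct values of $z_i$. We will extend $p_0$ to a martingale in the simplex whose support can only shrink.

At time $t$, list the support of $p_t$ as $i_0,\ldots,i_m$, in increasing order of $z_i$. For $1\le k\le m$, put
\[
F^k_t:=\sum_{l\ge k}p_t^{i_l},\qquad\delta_k:=z_{i_k}-z_{i_{k-1}},\qquad N^k:=X^{i_k}-X^{i_{k-1}},\qquad q^k_t:=\delta_k^2-\qv{N^k}_t.
\]
The construction will keep these $q^k_t$ positive. Define
\[
S_t:=p_t\cdot X_t+\sum_{k=1}^m\sqrt{q^k_t}\,J(F^k_t)=X^{i_0}_t+\sum_{k=1}^m\Big(F^k_tN^k_t+\sqrt{q^k_t}\,J(F^k_t)\Big).
\]
Since $|S|$ is at most $\max_i|X^i|$ plus a constant, $S$ will be of class (D).

At time zero, the values of $Z$ for which $i_0,\ldots,i_m$ are selected form consecutive intervals. Since $\E[Z;\,Z>-\Phi^{-1}(u)]=J(u)$, we have
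\begin{equation}\label{eq:S0}
S_0=\E\Big[\max_i\,(X^i_0+z_iZ)\ \Big|\ \F_0\Big].
\end{equation}

\medskip\textit{Step 2:} Suppose that $p$ has been constructed as a martingale up to a stopping time $\sigma\le T$, and that all $q^k_\sigma$ are positive. There are finitely many possible lists $i_0,\ldots,i_m$. We work on the $\F_\sigma$-measurable event where the list is a given one. If $m=0$, we keep $p$ constant until $T$, and $S=X^{i_0}$ is a martingale on $[\sigma,T]$.

Let $m\ge1$, and let $\zeta_k$ be the first zero of $q^k$. By hypothesis, $\zeta_k\le T$. For $\sigma\le t\le\zeta_k$, put
\[
Y^k_t:=\sqrt{q^k_\sigma}\,\Phi^{-1}(F^k_\sigma)+N^k_t-N^k_\sigma.
\]
The remaining variation $\qv{N^k}_{\zeta_k}-\qv{N^k}_t=q^k_t$ is known at time $t$. As in Lemma~\ref{lem:complete}, the conditional law of $Y^k_{\zeta_k}$ given $\F_t$ is therefore $N(Y^k_t,q^k_t)$. We extend $F^k$ by
\[
F^k_t:=\P\big[Y^k_{\zeta_k}>0\ \big|\ \F_t\big],
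\]
which equals $\Phi\big(Y^k_t/\sqrt{q^k_t}\big)$ for $t<\zeta_k$. This is a martingale with the right value at $\sigma$, and it is continuous because $Y^k_{\zeta_k}\neq0$ almost surely. It lies in $(0,1)$ before $\zeta_k$ and in $\{0,1\}$ at $\zeta_k$.

Put $F^0:=1$ and $F^{m+1}:=0$. Let $\sigma'$ be the first time after $\sigma$ at which $F^k=F^{k+1}$ for some $0\le k\le m$. Then $\sigma'\le\min_k\zeta_k$. On $[\sigma,\sigma']$ we define $p^{i_k}:=F^k-F^{k+1}$, which extends $p$ as a martingale in the simplex. The Bachelier formula for a call gives
\[
F^k_tN^k_t+\sqrt{q^k_t}\,J(F^k_t)=\E\big[(Y^k_{\zeta_k})^+\ \big|\ \F_t\big]+(N^k_\sigma-Y^k_\sigma)\,F^k_t.
\]
Hence $S$, computed with the list $i_0,\ldots,i_m$, is a local martingale on $[\sigma,\sigma']$. Being of class (D), it is a martingale there.

\medskip\textit{Step 3:} At $\sigma'$ we remove the indices whose mass is zero. Terms with $F^k_{\sigma'}\in\{0,1\}$ contribute nothing to $\sum_k\sqrt{q^k}\,J(F^k)$. Each other term lies between two consecutive surviving indices $i_k$ and $i_l$, where $k<l$. At time $\sigma'$ we have
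\[
F^{k+1}=\cdots=F^l\in(0,1),
\]
and so $q^{k+1},\ldots,q^l$ are positive.

In the following, sums run over $k<j\le l$, and everything is evaluated at $\sigma'$. The number $\delta_j$ is the Euclidean length of $\big(\sqrt{q^j},\qv{N^j}^{1/2}\big)$. The triangle inequality in the plane and the Kunita--Watanabe inequality give
\[
\Big(\sum_j\delta_j\Big)^2\ge\Big(\sum_j\sqrt{q^j}\Big)^2+\Big(\sum_j\qv{N^j}^{1/2}\Big)^2\ge\Big(\sum_j\sqrt{q^j}\Big)^2+\qv{X^{i_l}-X^{i_k}}.
\]
The remaining clock of the new pair, $q:=(z_{i_l}-z_{i_k})^2-\qv{X^{i_l}-X^{i_k}}$, is thus positive and satisfies
\[
\sqrt q\ge\sum_j\sqrt{q^j}.
\]
Consequently, passing to the new list does not decrease $S_{\sigma'}$, and Step~2 can be repeated from $\sigma'$.

\medskip\textit{Step 4:} Each repetition removes at least one index. After at most $n-1$ of them a single index remains, so $S_T=p_T\cdot X_T$. Steps~2 and~3 give
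\[
\E\Big[\max_iX^i_T\Big]\ge\E\left[p_T\cdot X_T\right]=\E S_T\ge\E S_0,
\]
and \eqref{eq:S0} completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:best}}\label{app:C}

We use the tree with one internal node. Only a few assets can stay close to the weighted average of all the assets, and these few cannot collect much mass.

\begin{proof}
\textit{Step 1:} Let $p$ be as in Lemma~\ref{lem:sde}, with $p^i_0=1/d$ and rate $\gamma:=\sqrt{2\log d}/s$. Put $Y^i:=X^i-\int p\cdot dX$. Then $p^i=d^{-1}\mathcal E(\gamma Y^i)$, where $\mathcal E$ denotes the stochastic exponential. With $\sigma_m$ as in \eqref{eq:loc}, formula \eqref{eq:gain} and the martingale property of $p$ give
\[
\E\max_iX^i_T\ge\E\left[p_{\sigma_m}\cdot X_{\sigma_m}\right]=\gamma\,\E\sum_i\int_0^{\sigma_m}p^i_t\,d\qv{Y^i}_t=\gamma\,\E\sum_ip^i_{\sigma_m}\qv{Y^i}_{\sigma_m}.
\]
Let $\mathcal S:=\{i:\qv{Y^i}_T\le(1-\epsilon)s^2\}$. By Fatou's lemma,
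\begin{equation}\label{eq:best}
\E\max_iX^i_T\ge(1-\epsilon)\,s\sqrt{2\log d}\,\Big(1-\E\sum_{i\in\mathcal S}p^i_T\Big).
\end{equation}

\medskip\textit{Step 2:} Let $k:=|\mathcal S|$. Since $Y^i-Y^j=X^i-X^j$,
\[
k(k-1)s^2\le\sum_{i,j\in\mathcal S,\ i<j}\qv{Y^i-Y^j}_T\le k\sum_{i\in\mathcal S}\qv{Y^i}_T\le k^2(1-\epsilon)s^2.
\]
Hence $k\le1/\epsilon$. For $i\in\mathcal S$,
\[
(p^i_T)^{1+\epsilon}=d^{-1-\epsilon}\,\mathcal E\big((1+\epsilon)\gamma Y^i\big)_T\ e^{\epsilon(1+\epsilon)\gamma^2\qv{Y^i}_T/2}\le d^{-1-\epsilon^3}\,\mathcal E\big((1+\epsilon)\gamma Y^i\big)_T.
\]
Each stochastic exponential has expectation at most one. By the inequalities of Jensen and H\"older,
\[
\Big(\E\sum_{i\in\mathcal S}p^i_T\Big)^{1+\epsilon}\le\epsilon^{-\epsilon}\,\E\sum_{i\in\mathcal S}(p^i_T)^{1+\epsilon}\le2d^{-\epsilon^3}.
\]
So $\E\sum_{i\in\mathcal S}p^i_T\le2d^{-\epsilon^3/2}$, and \eqref{eq:best} gives the result.
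\end{proof}

\end{document}
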